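\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newcommand{\pvec}{\mathbf{p}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Univ}{\mathfrak{U}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\poly}{\mathrm{poly}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\title{\textbf{Repeated Attacks in Place of Reports: A Regret Trichotomy\\
for Stackelberg Games with Unknown Attacker Types}}
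\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A defender in a repeated Stackelberg game faces at most $k$ attacker types
with unknown payoffs and sees only their responses. No-regret learning is then
impossible in general, and the known remedies tell the defender which types
are present. We show that it is enough for attackers to act several times in a
row, even if the defender is never told who attacks or when the attacker
changes. We assume an oblivious sequence from a known finite universe in which
a \emph{single} type can be identified with $q$ queries. Suppose every run of
equal types lasts at least $r\ge2$ rounds. Among regret bounds that are
polynomial in $k$ and $q$ and hold in all such games, the best exponent of the
horizon $T$ is $1$ if $r=o(\log k)$, it is $2/3$ if $r=\Omega(\log k)$ and
$r=k^{o(1)}$, and it is $1/2$ if $r=k^{\Omega(1)}$. For fixed $k$, runs of
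length two already give regret $\tilde O(q^2\sqrt T)$ in every game. If the
defender has a fixed number of pure strategies, they give a $\sqrt T$ rate
with polynomial dependence on $k$. Under random arrivals, any positive
probability that an attacker strikes again gives a $T^{2/3}$ rate for fixed
$k$. The results concern regret only: our algorithms are not computationally
efficient.
\end{abstract}

\section{Introduction}

In a repeated Stackelberg game a defender announces a randomized strategy in
each round, and that round's attacker best-responds. The main example is the
Stackelberg security game (SSG), where the strategy covers $n$ targets and the
response is the target attacked. If the attackers come from a known list of
types, the defender can approach the best fixed strategy in hindsight even
when it sees only the responses \cite{balcan,bernasconi}.

Two recent papers remove the list. Ahmad, Ishita, Singh and Nath \cite{ahmad}
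show that one unknown type forces linear regret if its payoffs have unbounded
precision. They recover sublinear regret from periodic reports of the types
seen so far. Bounded precision makes one type learnable
\cite{letchford,blum,peng,bacchiocchi}, but it does not settle the case of
several. Bollini et al.\ \cite{bollini} give games with three types in which
the regret is exponential in the number of payoff bits, and they recover
$\sqrt T$ regret by revealing each round's type. Both remedies require someone
else to identify the attackers. This leaves a question raised in \cite{ahmad}:
how little information about identities does the defender need?

We study a source of information that costs nothing. Attackers often operate
in campaigns, so that the same poachers or intruders strike several times
before others take their place. The defender cannot see where a campaign
begins or ends. It knows only that campaigns are not too short. We ask:
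\begin{center}
\emph{If one unknown attacker can be learned, how many times in a row must
each of\\ $k$ unknown attackers act for the defender to have low regret?}
\end{center}

\subsection{Our contributions}

Our upper bounds are reductions from $k$ adversarially ordered types to one
type. They apply to any game with deterministic responses and a known finite
universe of types. The parameter $q$ is the number of yes/no queries that
identify a single type. In an SSG whose guards each protect one target,
$q=\poly(n,L)$ for $L$-bit payoffs (Proposition~\ref{prop:ssg}). The adversary
is oblivious. The defender knows $k$, the run length $r$, and a bound $I$ on
the number of rounds in runs shorter than $r$.

\begin{itemize}
\item \emph{A trichotomy} (Theorem~\ref{thm:main}). Let $I=0$, and require a
bound that is polynomial in $k$ and $q$ and valid in all games. The best
exponent of $T$ is
\[
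1\ \text{ if } r=o(\log k),\qquad
\tfrac23\ \text{ if } \Omega(\log k)\le r\le k^{o(1)},\qquad
\tfrac12\ \text{ if } r=k^{\Omega(1)}.
\]
The thresholds do not involve $q$, so a run may be far too short to identify
its attacker. For fixed $r\ge2$ and $q=\poly(k)$, the worst-case horizon at
which learning begins is $\exp(\Theta(k^{1/\lfloor r/2\rfloor}))$
(Theorems~\ref{thm:rel} and~\ref{thm:code}). The lower bounds use normal-form
games of polynomial size with specially chosen universes.

\item \emph{For few types, two attacks in a row suffice}
(Theorem~\ref{thm:two}). With $r=2$ and fixed $k$, the regret is
$\tilde O(q^2(\sqrt T+I))$ in every game. A term linear in the number $I$ of
isolated attacks is necessary for $k\ge3$. Without persistence, two types with
$O(\log T)$-bit payoffs force linear regret in a two-target SSG
(Proposition~\ref{prop:isolated}). This answers the question of \cite{ahmad}
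about few types at polynomial precision, in their model with unrestricted
payoff signs.

\item \emph{For few defender strategies, the cost in $k$ is polynomial}
(Theorem~\ref{thm:normal}). With $r=2$, a fixed number of defender pure
strategies, $n$ responses and $L$-bit payoffs, the regret is
$\poly(k,n,L)\,\tilde O(\sqrt T+I)$. A bound of this form is obtained in
\cite{bollini} for revealed i.i.d.\ types. Here the types are hidden and
adversarially ordered, and we assume persistence instead.

\item \emph{Any positive stickiness suffices} (Theorem~\ref{thm:sticky}).
Suppose each attacker strikes again with an unknown probability $\sigma>0$,
and is otherwise replaced by a draw from an unknown distribution on $k$ types.
The regret is $2^{O(k)}\poly(q)\,\tilde O(T^{2/3}/\sigma)$. The impossibility
result of \cite{bollini} is the case $\sigma=0$.
\end{itemize}

\begin{table}[ht]
\centering\footnotesize
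\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}llll@{}}
\toprule
Sequence of types & Extra feedback & Regret & Result\\
\midrule
i.i.d. & none & exponential in $L$ & \cite{bollini}\\
i.i.d., $m$ fixed & the type & $\poly(k,n,L)\sqrt T$ & \cite{bollini}\\
arbitrary (SSG) & a report every $B$ rounds & $nk^{4/3}T^{2/3}+kB$ & \cite{ahmad}\\
\midrule
$r=2$ & none & $2^{O(2^k)}q^2\sqrt T$ & Theorem~\ref{thm:two}\\
$r=2$, $m$ fixed & none & $\poly(k,n,L)\sqrt T$ & Theorem~\ref{thm:normal}\\
$r=o(\log k)$ & none & linear up to $T=(kq)^{\omega(1)}$ & Theorem~\ref{thm:code}\\
$\Omega(\log k)\le r\le k^{o(1)}$ & none & $\poly(k,q)\,T^{2/3}$, exponent optimal & Theorems~\ref{thm:rel}, \ref{thm:twothirds}\\
$r=k^{\Omega(1)}$ & none & $\poly(k,q)\sqrt T$, exponent optimal & Theorem~\ref{thm:long}, Prop.~\ref{prop:sqrt}\\
\bottomrule
\end{tabular}
\caption{Regret against unknown types, with $I=0$ and logarithms omitted.
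Here $m$ is the number of defender pure strategies.}
\end{table}

\subsection{Related work}

Known types are treated in \cite{balcan,bernasconi}, and one unknown type in
\cite{letchford,blum,peng,bacchiocchi}. The closest papers are
\cite{ahmad,bollini}. From the first we take the plan of running a known-type
learner on a catalog and restarting it when the catalog changes. Our catalogs
must be inferred from responses, and most of their members never attack.
Vurankaya and Topcu \cite{vurankaya} avoid the impossibility of \cite{bollini}
in a persuasion problem by observing a state correlated with the hidden type.

Grouped observations are a known aid in learning mixtures \cite{vandermeulen},
and Blum and Chalasani \cite{chalasani} study targets that switch among a few
concepts. Kwon et al.\ \cite{kwon} use correlations within an episode to learn
latent bandits. Their episodes have known boundaries and i.i.d.\ contexts, and
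their bound is polynomial in the number of actions. Our boundaries are hidden,
the order is adversarial, and the number of actions may be infinite.

We combine occasional costly tests, as in apple tasting \cite{apple}, with
weighted majority \cite{wm}. Lemma~\ref{lem:catalog} uses a version of the
degree-$d$ closure of Nie and Wang \cite{niewang} restricted to small integer
coefficients. Linear bandits whose regret is linear in the amount of
corruption are due to Liu et al.\ \cite{liu}; we prove the variant we need.
A $T^{2/3}$ rate caused by costly informative actions also arises in sparse
linear bandits \cite{hao}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Games and types.}
A \emph{game} consists of a set $\cP$ of defender actions, a finite set $N$ of
responses, a payoff $U_d:N\times\cP\to[-1,1]$, and a finite universe $\Univ$
of at least two types. The defender knows all of these. A type $\alpha$ is
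identified with its response map $b_\alpha:\cP\to N$, and we write
$u_\alpha(\pvec)=U_d(b_\alpha(\pvec),\pvec)$.

In a \emph{normal-form game}, $\cP$ is the simplex over $m$ pure strategies
and $|N|=n$. The payoff $U_d(i,\cdot)$ and the attacker's utility
$U_\alpha(i,\cdot)$ are linear, and $b_\alpha(\pvec)$ maximizes
$U_\alpha(\cdot,\pvec)$. Ties are broken by a fixed order that may depend on
the type, possibly after first favoring the defender. In an \emph{SSG},
$\cP\subseteq[0,1]^n$ is the set of coverage vectors and
$U_\alpha(i,\pvec)=u^c_\alpha(i)p_i+u^u_\alpha(i)(1-p_i)$. The payoff $U_d$
has the same form, and ties are broken by a fixed order for each type. As in
\cite{ahmad}, the payoffs are arbitrary numbers in $[-1,1]$.

\paragraph{Learning one type.}
A \emph{probe} is a function $x(\alpha)=\mathbb I\{b_\alpha(\pvec)\in N'\}$
with $\pvec\in\cP$ and $N'\subseteq N$. Playing $\pvec$ evaluates $x$ on the
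current attacker. The constants and the complement $\bar x=1-x$ are also
probes. A game has \emph{identification cost} $q\ge2$ if some binary decision
tree of probes, of depth at most $q$, has exactly one type at each leaf. We
fix such a tree. Note that $|\Univ|\le2^q$.

\begin{proposition}[security games]\label{prop:ssg}
An SSG with $\cP=\{\pvec\in[0,1]^n:R'\le\sum_ip_i\le R\}$ and any finite
universe has identification cost $O(n^3\log|\Univ|)$. For the universe of all
types with $L$-bit payoffs this is $O(n^4(L+\log n))$.
\end{proposition}

The proof is in Appendix~\ref{app:ssg}.

\paragraph{Repeated game and regret.}
A \emph{run} of a sequence is a maximal interval on which it is constant.

\begin{problem}[unknown persistent types]\label{prob}
The defender knows $k,r,T\ge2$ and $I\ge0$. An oblivious adversary fixes
$a_1,\dots,a_T\in\Univ$ so that $K=\{a_1,\dots,a_T\}$ has at most $k$ elements
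and at most $I$ rounds lie in runs shorter than $r$. In round $t$ the defender
plays $\pvec_t$ and observes only $b_{a_t}(\pvec_t)$. Its regret is
\[
\Regret(T)=\sup_{\pvec\in\cP}\sum_{t=1}^Tu_{a_t}(\pvec)-\EE\sum_{t=1}^Tu_{a_t}(\pvec_t).
\]
\end{problem}

A sequence that is legal for $r$ is legal for every smaller run length. A
\emph{candidate} is a nonempty set $\Theta\subseteq\Univ$ with $|\Theta|\le k$.
There are at most $|\Univ|^k$ candidates, and $K$ is one of them.

\paragraph{Learning with an incomplete catalog.}
A \emph{catalog} is a set $C\subseteq\Univ$. Its \emph{dimension} is that of
the span of the functions $u_\alpha$, $\alpha\in C$, and is at most $|C|$. A
round is \emph{stray} if its attacker is outside $C$.

\begin{lemma}[tolerating stray rounds]\label{lem:inner}
Let $C$ have dimension at most $D$, where $D\ge1$. There is an algorithm
$\cA(C)$ whose regret on every fixed sequence of at most $T$ rounds, $S$ of
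them stray, is at most
\begin{equation}\label{eq:inner}
c_0D^{3/2}\sqrt T\ln(2DT)+10DS,
\end{equation}
with $c_0$ an absolute constant. It is told neither $S$ nor the length of the
sequence.
\end{lemma}

The proof is in Appendix~\ref{app:inner}.

\paragraph{The \textsc{Test-Catalog} algorithm.}
A \emph{test} is a list of $w=r+1$ probes played in consecutive rounds. It
\emph{fires} if it is completed and all its probes return $1$. We pad short
tests with the constant probe $\mathbf 1$, and short lists of tests with tests
that never fire. All our upper bounds use Algorithm~\ref{alg}. They differ in
how catalogs and tests are chosen and when an epoch ends.

\begin{algorithm}[ht]
\caption{\textsc{Test-Catalog}.}\label{alg}
\begin{algorithmic}[1]\small
\Require $D$, $M$, a rate $\gamma\le1/(2w)$, and selection and stopping rules that use only the record of tests
\For{each epoch}
\State select a catalog $C$ of dimension at most $D$ and $M$ tests; start a fresh copy of $\cA(C)$
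\For{each round, until the stopping rule ends the epoch}
\State with probability $\gamma$, abandon any running test and start a uniformly random one
\State if a test is running, play its next probe; otherwise let $\cA(C)$ play this round
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

A given test is started in a given round and then left uninterrupted with
probability
\begin{equation}\label{eq:pi}
\pi=\gamma(1-\gamma)^{r}/M\ge\gamma/(2M).
\end{equation}
These events are independent for starting rounds at least $w$ apart.

\begin{lemma}[decomposition]\label{lem:decomp}
The rounds spent on tests contribute at most $2\gamma wT$ to the regret.
Conditionally on all random choices in line~4, the other rounds of an epoch
with $S$ stray rounds contribute at most \eqref{eq:inner}.
\end{lemma}

\begin{proof}
In expectation at most $\gamma wT$ rounds are spent on tests, and each costs
at most $2$. The adversary is oblivious, so the choices in line~4 determine
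the test outcomes, the epochs and the catalogs. Each copy of $\cA(C)$
therefore faces a fixed sequence, and Lemma~\ref{lem:inner} applies.
\end{proof}

\section{Runs of Length Two and Long Runs: $\sqrt T$ Regret}

Here we use tests that certain candidates could never make fire. One firing is
then evidence against all of them, so tests can be rare.

\subsection{Alarms}

\begin{definition}[alarms]
A test \emph{refutes} $\Theta$ if it cannot fire on a window whose attackers
all belong to $\Theta$ and whose rounds all lie in runs of length at least
$r$. A list of tests \emph{detects} $\alpha$ if, whenever
$a_t=\dots=a_{t+r-1}=\alpha$, one of them fires when started at $t$ and
completed. A game has \emph{$(D,M,\beta)$-alarms} if for every distribution
$\rho$ on candidates there are a catalog $C$ of dimension at most $D$ and $M$
tests such that
\begin{enumerate}
\item[(a)] each test refutes a set of candidates of $\rho$-mass at least $\beta$, and
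\item[(b)] the tests detect every type outside $C$.
\end{enumerate}
\end{definition}

\begin{lemma}[alarms give $\sqrt T$ regret]\label{lem:alarms}
In a game with $(D,M,\beta)$-alarms, Problem~\ref{prob} has an algorithm with
\[
\Regret(T)=O\Bigl(\beta^{-1}k\log|\Univ|\cdot r^3D^{3/2}M\bigl(\sqrt T\ln(2DT)+I\bigr)\Bigr).
\]
\end{lemma}

\begin{proof}
Run Algorithm~\ref{alg} with $\gamma=1/(2w(\sqrt T+I))$. Every candidate
starts with weight $1$. Each epoch uses the catalog and tests that belong to
the normalized weights $\rho$. It ends when a test fires, and the candidates
refuted by that test then have their weights halved.

\emph{Number of epochs.} Let $F$ count the firings that refute $K$. Such a
test must overlap a run shorter than $r$, so $\EE F\le\gamma wI\le1/2$. Each
firing multiplies the total weight by at most $1-\beta/2$. The number $E$ of
epochs thus satisfies $2^{-F}\le|\Univ|^k(1-\beta/2)^{E-1}$, and so
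$\EE E=O(\beta^{-1}k\log|\Univ|)$.

\emph{Each epoch.} Condition on the past at the first round $t_0$ of an epoch.
Call $t\in[t_0,T-r]$ \emph{exposed} if $a_t=\dots=a_{t+r-1}\notin C$. Take the
first exposed round and every $w$-th exposed round after it. The windows that
start there are disjoint. By (b) and \eqref{eq:pi}, each independently
produces a firing with probability at least $\gamma/(2M)$. The epoch therefore
contains at most $2wM/\gamma$ exposed rounds in expectation.

Set aside the rounds in short runs, the first $r$ rounds of the epoch, and the
last $r$ rounds of the horizon. Every other stray round of the epoch comes at
most $r-1$ rounds after an exposed one. Hence
$\EE S\le2rwM/\gamma+I+2r=O(r^3M(\sqrt T+I))$.

\emph{Adding up.} This bound holds conditionally at the start of every epoch.
We may therefore insert it in \eqref{eq:inner} and multiply by $\EE E$. Since
$2\gamma wT\le\sqrt T$, Lemma~\ref{lem:decomp} gives the claim.
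\end{proof}

\subsection{Two attacks in a row}

Let $r=2$. For probes $x,y$ define the two \emph{pair tests}
\begin{equation}\label{eq:pair}
(x,\bar y,x)\qquad\text{and}\qquad(\bar y,x,\bar x).
\end{equation}
If $x=y$ on $\Theta$, both refute $\Theta$. Indeed, a firing would give $x$
the values $1,0,1$ or $0,1,0$, so the middle attacker would differ from both
its neighbors. If $x(\alpha)=1$ and $y(\alpha)=0$, the two tests detect
$\alpha$. Their first two probes return $1$ on $\alpha$, and the third
attacker satisfies either $x$ or $\bar x$.

\begin{theorem}[two attacks suffice in every game]\label{thm:two}
In every game with identification cost $q$, Problem~\ref{prob} with $r=2$ has
an algorithm with $\Regret(T)\le2^{O(2^k)}q^2(\sqrt T\log T+I)$.
\end{theorem}

\begin{proof}
\emph{Idea.} On $k$ types there are only $2^k$ different probes, so most
answers in the identification tree can be copied from earlier ones.

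Given $\rho$, prune the tree from the root down. Consider a retained node with
probe $x$. Suppose an ancestor marked as \emph{branching} has a probe $y$ with
$\rho\{\Theta:x=y\text{ on }\Theta\}\ge4^{-k}$. Then keep only the child on
which $x$ takes the value that $y$ took on this path. Add the tests
\eqref{eq:pair}, exchanging $x$ and $y$ if necessary, to detect the types that
go to the other child. If there is no such ancestor, mark the node as
branching and keep both children.

No path has $2^k+1$ branching nodes. Two of their probes would agree on every
$\Theta$, while the union bound gives this event probability less than
$\binom{2^k+1}{2}4^{-k}\le1$. So at most $D=2^{2^k}$ leaves and $qD$ internal
nodes remain. Let $C$ consist of the types at the remaining leaves. Every
other type is detected at the node where it leaves the pruned tree. This gives
$(D,2qD,4^{-k})$-alarms, and Lemma~\ref{lem:alarms} applies.
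\end{proof}

When $\cP$ has low dimension, geometry gives a much smaller catalog.

\begin{theorem}[few defender strategies]\label{thm:normal}
Fix $m\ge2$. In a normal-form game with $m$ defender strategies, $n$ responses
and any finite universe, Problem~\ref{prob} with $r=2$ has an algorithm with
\[
\Regret(T)=O_m\bigl((kn^2)^{3m}\log|\Univ|\,(\sqrt T\log T+I)\bigr).
\]
For $L$-bit payoffs, $\log|\Univ|=O(mnL+n\log n)$.
\end{theorem}

\begin{proof}
We use the weighted cutting lemma \cite{chazelle,matousek}. Given $t\ge1$ and
finitely many weighted hyperplanes in $\mathbb R^{m-1}$, space can be divided
into $O_m(t^{m-1})$ full-dimensional cells, each an intersection of at most
$m$ closed half-spaces, such that the hyperplanes meeting the interior of any
one cell carry at most a $1/t$ fraction of the weight.

\emph{The cells.} The response of $\alpha$ is determined by the signs of at
most $n^2$ affine functions, namely the differences between two responses in
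either player's payoff. Give the zero hyperplane of each nonconstant one the
weight $\rho\{\Theta:\alpha\in\Theta\}$. The total weight is at most $kn^2$.
Apply the lemma with $t=2kn^2$ and intersect the cells with $\cP$. Let $\cF$
consist of all relatively open faces of the resulting polytopes, including
their relative interiors. These faces cover $\cP$, each has $O_m(1)$ vertices,
and $|\cF|=O_m((kn^2)^{m-1})$.

If $b_\alpha$ is not constant on $F\in\cF$, one of its affine functions has
nonconstant sign on $F$. As $F$ is relatively open, that function takes both
strict signs there, so its hyperplane meets the interior of the cell. Hence,
with $\rho$-probability at least $1/2$, all types of $\Theta$ are constant on
$F$.

\emph{The alarms.} Let $C$ be the set of types that are constant on every
face. Their payoff functions are linear on each face, so $C$ has dimension at
most $m|\cF|$. For each $F$, choose a finite subset of $F$ that witnesses the
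nonconstancy of every type that is not constant on $F$. Move the vertices of
$F$ slightly toward their centroid, to obtain a set $V_F\subseteq F$ whose
convex hull contains this subset. Best-response regions are convex, so each
such type is nonconstant on $V_F$.

For all $F$, all $\pvec,\pvec'\in V_F$ and all $i\in N$, take the pair tests
for $x=\mathbb I\{b_\alpha(\pvec)=i\}$ and
$y=\mathbb I\{b_\alpha(\pvec')=i\}$. These are
$(m|\cF|,O_m(n|\cF|),1/2)$-alarms, and Lemma~\ref{lem:alarms} gives the bound.
\end{proof}

\subsection{Long runs}

\begin{theorem}[long runs]\label{thm:long}
Let $s=\lfloor r/2\rfloor\ge2$, and suppose that
$\epsilon=\ln(2k)/(s-1)\le1/2$. Put $h=\ln(2k)/\ln(1/\epsilon)$. In every game
with identification cost $q$, Problem~\ref{prob} has an algorithm with
\[
\Regret(T)\le(krq^{1+h})^{O(1)}(\sqrt T\log T+I).
\]
For $r=\lceil k^c\rceil$ with $c>0$ fixed, $h\to1/c$ as $k\to\infty$.
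\end{theorem}

\begin{proof}
\emph{Tests.} Let $A\subseteq\Univ$ be the set on which $s$ given probes all
equal $1$. The \emph{test of $A$} plays these probes twice, in $2s\le r$
rounds. It detects every type in $A$. If runs have length at least $r$, the
attacker changes at most once in these rounds, so one of the two copies is
played against a single type. The test therefore refutes every $\Theta$
disjoint from $A$. Put $\mu(A)=\EE_{\Theta\sim\rho}|\Theta\cap A|$. If
$\mu(A)<1/2$, the test refutes $\rho$-mass at least $1/2$.

\emph{The catalog.} Attach a set $A$ to the nodes of the identification tree,
starting with $A=\Univ$ at the root. A node is \emph{live} if $\mu(A)\ge1/2$.
At a live node, the \emph{share} of a child is $f=\mu(A')/\mu(A)$, where $A'$
is the part of $A$ that gives that child's answer. A child with $f>1-\epsilon$
is \emph{free} and inherits $A$ unchanged. Any other child receives $A'$. At a
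child that is not live we stop and add the test of its set. Let $C$ consist of
the types at live leaves.

On the path to a live node, the shares of the non-free steps have product
$\mu(A)/\mu(\Univ)\ge1/(2k)$. Each is at most $1-\epsilon$, so there are at
most $\ln(2k)/\epsilon=s-1$ such steps. Every tested set is thus defined by at
most $s$ probes. A type outside $C$ reaches a node that is not live and
belongs to that node's set, so it is detected.

\emph{Counting.} Walk randomly down the tree. At a node with no free child,
choose a child according to its share. Otherwise choose the free child with
probability $1-1/q$, and its sibling with probability $1/q$. Such a sibling
has share below $\epsilon$, so the path to a live node contains at most $h$ of
them. The walk therefore reaches each live node with probability at least
\[
(1-1/q)^q\cdot q^{-h}\cdot\frac1{2k}\ \ge\ \frac1{8kq^h}.
\]
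There are thus at most $8kq^h$ live leaves, and at most that many live nodes
at each depth. We obtain $(8kq^h,16kq^{h+1},1/2)$-alarms, and
Lemma~\ref{lem:alarms} applies.
\end{proof}

\section{Runs of Logarithmic Length: $T^{2/3}$ Regret}

With shorter runs, anything a new type does might also have been done by
familiar types. We then look for it in the frequencies of test outcomes.

\begin{theorem}[the cost of short runs]\label{thm:rel}
Let $1\le d\le r/2$ be an integer. In every game with identification cost $q$,
Problem~\ref{prob} has an algorithm with
\[
\Regret(T)\le q^{O(1)}\,2^{O(dk^{1/d})}\,(T^{2/3}\log T+I).
\]
For $d=\Theta(\log k)$ the leading factor is polynomial in $k$ and $q$.
\end{theorem}

We may assume $r=2d$. Put $H=2^{\lceil d(2k)^{1/d}\rceil}$, and note that
$H\ge\max\{2k,r\}$.

\subsection{A catalog from integer relations}

A \emph{monomial} is a product of at most $d$ probes. A \emph{relation} over a
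list $\cB$ of monomials is a vector $\lambda\in\mathbb Z^{\cB}$ with
$\|\lambda\|_1\le4k^2$. Write $\lambda(\alpha)=\sum_{A\in\cB}\lambda_AA(\alpha)$.
The relation \emph{holds} on $\Theta$ if it vanishes on all of $\Theta$. We
say that $\Theta$ \emph{explains} $\alpha$ if every relation over $\cB$ that
holds on $\Theta$ also vanishes at $\alpha$. Integrality matters here, because
$\lambda(\alpha)\ne0$ implies $\lambda(\alpha)^2\ge1$.

We use the following bound of Keevash and Sudakov \cite{keevash} and
Ben-Eliezer, Hod and Lovett \cite{bhl}; see \cite[Corollary~1.4]{golovnev}. On
any set of at least $2^j$ points of a Boolean cube, the monomials of degree at
most $d$ span a space of dimension at least $\sum_{l\le d}\binom jl$. It is
stated over $\mathbb F_2$, and the real rank of a $0/1$ matrix is at least its
rank over $\mathbb F_2$.

\begin{lemma}[small catalogs]\label{lem:catalog}
For every nonempty family $\cV$ of candidates there are a catalog $C$ with
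$|C|\le4H$ and a list $\cB$ of at most $32qH^2$ monomials such that each type
outside $C$ is explained by at most a quarter of $\cV$.
\end{lemma}

\begin{proof}
\emph{Relations exist.} Any $2k$ monomials satisfy a nonzero relation on any
candidate. Indeed, there are $(2k+1)^{2k}$ combinations with coefficients in
$\{0,\dots,2k\}$. They give at most $(4k^2+1)^k<(2k+1)^{2k}$ functions on
$\Theta$. So two combinations agree, and their difference is a relation.

\emph{Adding one probe.} We maintain a list of probes and at most $4H$
\emph{live patterns}, which are vectors of answers to these probes. Initially
the list is empty and the empty pattern is live. To add a probe, extend every
live pattern in both ways. This gives a set $Y$ of at most $8H$ patterns.
Among the monomials in the listed probes, viewed as functions on $Y$, choose a
basis $\cB'$ of their span. Append $\cB'$, which has at most $8H$ members, to
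$\cB$.

Let $Y_\Theta$ be the set of patterns in $Y$ that satisfy all relations over
$\cB'$ holding on $\Theta$. Any $2k$ members of $\cB'$ are linearly dependent
on $Y_\Theta$. Since $\cB'$ spans all monomials on $Y$, the monomials span a
space of dimension less than $2k$ on $Y_\Theta$. For $j=\log_2H$ we have
$\binom jd\ge(j/d)^d\ge2k$, so the cited bound gives $|Y_\Theta|<H$.

Keep a pattern live if it lies in $Y_\Theta$ for more than a quarter of the
$\Theta\in\cV$. By double counting, fewer than $4H$ patterns remain. A type
whose pattern is dropped is explained by at most a quarter of $\cV$, and this
stays true as $\cB$ grows.

\emph{Choosing the probes.} Proceed in $q$ stages. Before stage $l$, types
with the same live pattern take the same first $l-1$ steps in the
identification tree. They thus reach at most $4H$ nodes in total. Adding the
probes at these nodes one by one preserves the invariant for stage $l+1$. At
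the end each live pattern belongs to at most one type. Let $C$ be the set of
these types. We added at most $4qH$ probes, so $|\cB|\le32qH^2$.
\end{proof}

\subsection{Hidden switches cancel}

To test a relation we estimate $\sum_t\lambda(a_t)^2$. This needs products of
$r$ probes evaluated on the \emph{same} attacker. A test may straddle a change
of attacker, and this may happen most of the time. Inserting a pause into the
test lets us subtract the error, as in Richardson extrapolation.

\begin{lemma}[cancellation]\label{lem:cancel}
Let $x_1,\dots,x_r$ be probes and $J$ an interval of rounds. For $i\in[r]$,
let $W_i$ be the number of windows in $J$ on which the test
$(x_1,\dots,x_i,\mathbf 1,x_{i+1},\dots,x_r)$ would fire. Then
\[
\Bigl|\,rW_r-\sum_{i<r}W_i-\sum_{t\in J}\prod_{l=1}^rx_l(a_t)\Bigr|\le8r^3(I+1).
\]
\end{lemma}

\begin{proof}
Drop the final constant from test $r$, which changes $W_r$ by at most $1$.
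Truncate the runs to $J$, and call a round \emph{bad} if its truncated run is
shorter than $r$. At most $I+2r$ rounds are bad. A placement of a test that
avoids bad rounds lies inside one run or crosses exactly one boundary.

\emph{Inside a run.} In a run of length $\ell\ge r$, test $r$ has $\ell-r+1$
placements and every other test has $\ell-r$. Their signed count is
$r(\ell-r+1)-(r-1)(\ell-r)=\ell$. This gives exactly the run's share of the
sum over $t$.

\emph{Across a boundary.} Take two adjacent runs of length at least $r$, and
fix $1\le l<r$. Consider the placements that put $x_1,\dots,x_l$ in the first
run and the other probes in the second. They all have the same outcome. Test
$l$ has two of them, since its pause can fall on either side. Every other test
has one. Their signed count is $r-(r-2)-2=0$.

\emph{Bad rounds.} Each test has at most $(r+1)(I+2r)$ placements that meet a
bad round. The total error is at most
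$r+(2r-1)(r+1)(I+2r)+(I+2r)\le8r^3(I+1)$.
\end{proof}

\subsection{The algorithm and its analysis}

\begin{proof}[Proof of Theorem~\ref{thm:rel}]
\emph{The algorithm.} Run Algorithm~\ref{alg} with $D=4H$, $M=r(32qH^2)^2$ and
$\gamma=T^{-1/3}/(2w)$. Maintain a family $\cV$, initially of all candidates.
Each epoch takes $C$ and $\cB$ from Lemma~\ref{lem:catalog}. For every
$A,A'\in\cB$, write $AA'$ as a product of $r$ probes and use the $r$ tests of
Lemma~\ref{lem:cancel}. Let $n_{A,A',i}$ count the firings of the $i$-th of
them so far in the epoch, and put
\[
\hat G_{A,A'}=\frac1\pi\Bigl(r\,n_{A,A',r}-\sum_{i<r}n_{A,A',i}\Bigr),\qquad
G_{A,A'}=\sum_tA(a_t)A'(a_t).
\]
Here and below, $t$ ranges over the rounds of the epoch so far. Set
\[
\Lambda=\ln(2wMT^3),\qquad
\Delta=2rw\bigl(\sqrt{2T\Lambda/\pi}+\Lambda/\pi\bigr)+8r^3(I+1).
\]
Since $1/\pi\le4wMT^{1/3}$, we have $\Delta\le(qH)^{O(1)}(T^{2/3}\log T+I)$.

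Call $\Theta\in\cV$ \emph{suspect} if some relation that holds on $\Theta$ has
$\lambda^\top\hat G\lambda>16k^4\Delta$. The epoch ends as soon as at least
half of $\cV$ is suspect, and the suspect candidates are deleted. If $\cV$
becomes empty, the defender plays arbitrarily.

\emph{Concentration.} Condition on the past at the start of an epoch, and
define the counts as if the epoch never ended. Split each count by the
starting round modulo $w$. Each part is a sum of independent Bernoulli
variables with total mean at most $\pi T$. By Bernstein's inequality it is
within $\sqrt{2\pi T\Lambda}+\Lambda$ of its mean, except with probability
$2e^{-\Lambda}$. Take a union bound over $T$ epochs, $T$ rounds, $M$ tests and
$w$ parts, and apply Lemma~\ref{lem:cancel}. With probability at least
$1-1/T$, all entries of $\hat G-G$ are at most $\Delta$ in absolute value at
all times. Every relation then satisfies
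\begin{equation}\label{eq:quad}
\Bigl|\lambda^\top\hat G\lambda-\sum_t\lambda(a_t)^2\Bigr|\le16k^4\Delta.
\end{equation}
The complementary event adds at most $2$ to the regret, so assume
\eqref{eq:quad}.

\emph{Number of epochs.} A relation that holds on $K$ has $\lambda(a_t)=0$ for
all $t$. So $K$ is never suspect, and there are at most $kq+1$ epochs.

\emph{Each epoch.} Consider the moment just before the last round of an epoch.
More than half of $\cV$ is not suspect. If $\Theta$ is not suspect,
\eqref{eq:quad} gives $\sum_t\lambda(a_t)^2\le32k^4\Delta$ for every relation
that holds on $\Theta$. Choose at most $|\cB|$ of these relations that span
them all. An attacker that $\Theta$ does not explain gives one of them a
nonzero integer value. Hence $\Theta$ explains the attacker in all but
$32k^4|\cB|\Delta$ rounds.

The attacker of a stray round is unexplained by at least three quarters of
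$\cV$. It is therefore unexplained by at least $|\cV|/4$ candidates that are
not suspect. Double counting gives $S\le128k^4|\cB|\Delta+1$.

\emph{Adding up.} Lemma~\ref{lem:decomp} now bounds the regret by
$(qH)^{O(1)}(T^{2/3}\log T+I)$.
\end{proof}

\subsection{Random arrivals}

If run lengths are geometric, a constant fraction of the attacks are isolated,
and the bounds above say nothing. A small change to the algorithm covers this
case.

\begin{theorem}[any positive stickiness suffices]\label{thm:sticky}
Let $\mu$ be a distribution on a set $K$ of at most $k$ types, and let
$\sigma\in(0,1]$. Draw $a_1\sim\mu$. With probability $\sigma$ let
$a_{t+1}=a_t$, and otherwise draw $a_{t+1}\sim\mu$. In every game with
identification cost $q$, an algorithm that knows $k$ and $T$, but neither
$\mu$ nor $\sigma$, has expected regret at most
$2^{O(k)}q^{O(1)}\sigma^{-1}T^{2/3}\log T$.
\end{theorem}

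\begin{proof}
\emph{Neighbors are positively correlated.} For $f:K\to[-1,1]$ put
$\zeta_t(f)=f(a_{t+1})-\sigma f(a_t)-(1-\sigma)\mu(f)$, where $\mu(f)$ is the
mean of $f$. Summing over an interval of $\ell$ rounds gives
\[
(1-\sigma)\sum f(a_t)=(1-\sigma)\ell\mu(f)+\sum\zeta_t(f)+\delta,\qquad|\delta|\le2.
\]
Consequently
\begin{align*}
\sum f(a_t)f(a_{t+1})
&=\sigma\sum f(a_t)^2+(1-\sigma)\mu(f)\sum f(a_t)+\sum f(a_t)\zeta_t(f)\\
&\ge\sigma\sum f(a_t)^2-2-\Bigl|\sum\zeta_t(f)\Bigr|-\Bigl|\sum f(a_t)\zeta_t(f)\Bigr|.
\end{align*}
The last two sums are combinations, with coefficients in $[-1,1]$, of the
martingales $\sum_t\mathbb I\{a_t=\alpha\}\zeta_t(\mathbb I_{\{\alpha'\}})$
for $\alpha,\alpha'\in K$. By Azuma's inequality, with probability at least
$1-1/T$ they are $O(k^2\sqrt{T\log(kT)})$ for all $f$ and all intervals. The
other sequences add at most $2$ to the expected regret, so fix a sequence with
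this property.

\emph{The algorithm.} Use the algorithm of Theorem~\ref{thm:rel} with $d=1$
and $I=0$, but set $\hat G_{A,A'}=n_{A,A',2}/\pi$. The concentration step now
gives \eqref{eq:quad} with $\sum_t\lambda(a_t)\lambda(a_{t+1})$ in place of
$\sum_t\lambda(a_t)^2$, the two latest values of $t$ being omitted. So $K$ is
never suspect. If $\Theta$ is not suspect and $\lambda$ holds on $\Theta$,
apply the inequality above to $f=\lambda/(4k^2)$. It gives
\[
\sigma\sum_t\lambda(a_t)^2\le32k^4\Delta+O\bigl(k^6\sqrt{T\log(kT)}\bigr).
\]
The rest of the analysis is unchanged, with $H=4^k$ and an extra factor
$1/\sigma$.
\end{proof}

\section{Lower Bounds and the Trichotomy}

Each lower bound is proved for a random sequence. Some fixed sequence is then
at least as bad for the defender.

\subsection{Isolated attacks}

The following is a one-dimensional form of the cancellation used in
\cite{bollini}.

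\begin{proposition}[isolated attacks are costly]\label{prop:isolated}
For every $T$ there is an SSG with two targets, one guard and
$O(\log T)$-bit payoffs in which two unknown types drawn i.i.d.\ force regret
$T/4$. In the same game, Problem~\ref{prob} with $k=3$, $r=2$ and $I\le T-2$
forces regret $I/4$.
\end{proposition}

\begin{proof}
The defender gets $0$ if target~1 is attacked and $-1$ otherwise. Every type
values target~2 at $0$ and breaks ties toward target~1. Type $\alpha^-_\theta$
values target~1 at $\theta-p_1$, and type $\alpha^+_\theta$ values it at
$p_1-\theta$. One further type always attacks target~2.

Draw $[\theta,\theta']$ uniformly from the $2T$ disjoint intervals
$[\frac{2j-1}{4T},\frac{2j}{4T}]$. In each of the first $I$ rounds choose
$\alpha^+_\theta$ or $\alpha^-_{\theta'}$ by a fair coin. If
$p_1\in[\theta,\theta']$, both attack target~1. Otherwise exactly one does,
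and the response is a fair coin whatever the interval. So the defender plays
inside the interval during these rounds with probability at most
$I/(2T)\le1/2$. Until it does, it loses $1/2$ per round in expectation. The
third type fills the remaining rounds, in which all actions earn the same.
Taking $I=T$ gives the first claim.
\end{proof}

The type $\alpha^+_\theta$ is attracted by coverage, which \cite{ahmad}
permits. If the guard instead covers both targets or neither, this is not
needed: let $\alpha^+_\theta$ value the two targets at $0$ and $\theta-p_2$.

\subsection{The lower-bound game}

The remaining bounds use one game, with a parameter $\nu$. A type has a
\emph{signature} $z\in\{0,1\}^\nu$ and a \emph{weakness}, which is a string
$\theta\in\{0,1\}^\nu$, or \textsf{all}, or \textsf{none}. The defender has
two kinds of action.
\begin{itemize}
\item It may \emph{inspect} a coordinate $j$. It earns $-1$ and learns $z_j$.
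\item It may \emph{guess} a string, or make a blank guess. It earns $1$ if the
weakness is the guessed string or \textsf{all}, and $0$ otherwise. It learns
only this payoff.
\end{itemize}
In our universes the signature leaves at most one possible string as the
weakness, so $q\le\nu+2$.

This is a normal-form game with $O(\nu)$ actions for each player. The
defender's pure strategies are $j\in[\nu]$ and $(j,b)\in[\nu]\times\{0,1\}$.
The attacker's responses and utilities are as follows.
\begin{itemize}
\item \textsf{hit}: $\sum_jp_{j,\theta_j}-1$, $0$ or $-1$, for weakness
$\theta$, \textsf{all} or \textsf{none} respectively.
\item \textsf{miss}: $0$.
\item $\textsf{off}_j$: $(1/\nu-p_{j,0}-p_{j,1})/4$.
\item $\textsf{yes}_j$: $p_j-1/2$ if $z_j=1$, and $-1$ otherwise.
\end{itemize}
The defender earns $1$ for \textsf{hit}, $0$ for \textsf{miss}, and $-1$
otherwise. All types break ties in the listed order.

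If $p_{j,0}+p_{j,1}=1/\nu$ for all $j$, the strategy acts as a guess. The
guess is blank unless the support has the form $\{(j,\theta_j):j\in[\nu]\}$.
For any other strategy, some $\textsf{off}_j$ has positive utility. The
defender then earns $-1$, and the response depends on the type only through
the bit $z_j$ with $p_j>1/2$, if there is one. The pure strategy $j$ does
reveal $z_j$.

\subsection{Runs shorter than $\log k$}

\begin{theorem}[linear regret for a long time]\label{thm:code}
Let $\mathcal C\subseteq\mathbb F_2^\nu$ be a linear code with at most $k$
words, such that the coordinates of a uniform codeword are uniform and
$r$-wise independent. Let $T\le2^{\nu-1}/k$ be a multiple of $r$. There is a
game with $q=\nu$ in which Problem~\ref{prob} with $I=0$ forces regret $T/2$.
For large $k$ one can take $\nu\le k$ with
$\nu=\Omega(k^{1/\lfloor r/2\rfloor})$ if $r$ is fixed, and with
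$\nu=\omega(\log k)$ if $r=o(\log k)$.
\end{theorem}

\begin{proof}
Fix a representative of each coset of $\mathcal C$. For each $z$, the universe
contains the type with signature $z$ whose weakness is the representative of
$z+\mathcal C$. Draw a uniform coset. In each block of $r$ rounds use an
independent uniform member of it. The correct guess earns $T$.

Consider an imaginary play in which all guesses fail. In each block at most
$r$ coordinates are inspected. Their values are independent fair bits whatever
the coset, even if they are chosen adaptively. So this play is independent of
the coset, and it contains the correct guess with probability at most
$Tk/2^\nu\le1/2$. When it does not, it coincides with the real play, which
then earns at most $0$.

For fixed $r$ and $d=\lfloor r/2\rfloor$, dual BCH codes of length $\nu=2^j-1$
are $(2d+1)$-wise independent and have at most $2(\nu+1)^d$ words \cite{abi}.

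For $r=o(\log k)$, put $j=\lfloor\log_2k\rfloor$ and
$\nu=\lfloor(r/e)2^{j/r}\rfloor=\omega(\log k)$. Then
$\sum_{l\le r}\binom\nu l\le(e\nu/r)^r\le2^j$. We can therefore choose
$g_1,\dots,g_\nu\in\mathbb F_2^j$ greedily so that any $r$ are linearly
independent. Take
$\mathcal C=\{(\langle g_l,u\rangle)_{l\le\nu}:u\in\mathbb F_2^j\}$.
\end{proof}

\subsection{Runs shorter than any power of $k$}

\begin{theorem}[the exponent $2/3$ is necessary]\label{thm:twothirds}
Let $s\ge1$ be an integer with $2(\lceil e(r+1)^2\ln k\rceil+2)^s\le k-1$. Let
$T$ be a multiple of $r$ with $(16r)^{3/2}\le T\le k^s/8$. There is a game
with $q=sk+2$ in which Problem~\ref{prob} with $I=0$ forces regret
$T^{2/3}/(256k^2)$.
\end{theorem}

\begin{proof}
\emph{Idea.} Common types imitate any $r$ coordinates of a rare type. The rare
type can then be noticed only by estimating frequencies, and inspections are
costly.

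\emph{Construction.} We need a set $\cF\subseteq\{0,1\}^k$ containing $0$ such
that, for every unit vector and every $r$ coordinates, some member of $\cF$
agrees with the unit vector on these coordinates. This is a superimposed code
\cite{kautz}. There are at most $k^{r+1}$ requirements. A random vector of
density $1/(r+1)$ meets each with probability at least $1/(e(r+1))$. By the
union bound, $|\cF|\le\lceil e(r+1)^2\ln k\rceil+2$ suffices.

Let $\nu=sk$. The \emph{common} types have a signature in $\cF^s$ and weakness
\textsf{none}; there are at most $k-1$ of them. For each of the $k^s$
concatenations $\theta$ of $s$ unit vectors, the \emph{rare} type
$\alpha_\theta$ has signature $\theta$ and weakness $\theta$.

Put $\epsilon=T^{-1/3}\le1/2$. Each block of $r$ rounds is independently
\emph{special} with probability $\epsilon$, and otherwise uses a uniform
common type. Special blocks use the common type with signature $0$ under the
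law $P_0$, and use $\alpha_\theta$ under $P_\theta$. Under the auxiliary law
$P'_\theta$ they use signature $\theta$ and weakness \textsf{none}.

Suppose an algorithm has worst-case regret $R<T^{2/3}/(256k^2)$. Under $P_0$
its expected number of inspections is then at most $R$.

\emph{Information.} Fix the algorithm's coins and the history before a block.
Let $Q$ be the law of the block's transcript under a uniform common type. Let
$y$ and $y'$ be the transcripts of a special block under $P_0$ and
$P'_\theta$. The block's laws are $(1-\epsilon)Q+\epsilon\delta_y$ and
$(1-\epsilon)Q+\epsilon\delta_{y'}$. By the choice of $\cF$, both $Q(y)$ and
$Q(y')$ are at least $1/k$. So the $\chi^2$ divergence between the two laws,
and hence their relative entropy, is at most $4k\epsilon^2$.

The divergence is zero unless $y$ contains an inspection. In that case the
block contains an inspection with $P_0$-probability at least $1/(2k)$. The
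chain rule gives $\mathrm{KL}(P_0\|P'_\theta)\le8k^2\epsilon^2R$ for the whole
transcript. By Pinsker's inequality the total variation distance is at most
$2k\epsilon\sqrt R\le1/8$.

\emph{Regret.} Some $\theta$ is guessed with $P_0$-probability at most
$T/k^s\le1/8$. Under $P'_\theta$ it is never guessed with probability at least
$3/4$. The same holds under $P_\theta$, since the two plays agree until
$\theta$ is guessed. The number of special blocks has mean
$\epsilon T/r\ge16$. By Chebyshev's inequality it is at least half its mean
with probability at least $3/4$.

Under $P_\theta$, guessing $\theta$ is optimal in every round. When both
events occur, it earns at least $\epsilon T/2$ more than the algorithm. Hence
$R\ge\epsilon T/4=T^{2/3}/4$, a contradiction.
\end{proof}

\subsection{The trichotomy}

However long the runs are, the exponent stays at least $1/2$.

\begin{proposition}[the exponent $1/2$ is necessary]\label{prop:sqrt}
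Let $T=\ell^2$ with $\ell\ge r$. There is a game with $q=O(\log T)$ in which
Problem~\ref{prob} with $k=2$ and $I=0$ forces regret $\sqrt T/4$.
\end{proposition}

\begin{proof}
Let $\nu=\lceil\log_2(8T)\rceil$. Use a null type with signature $0$ and
weakness \textsf{none}, and for each $\theta$ a type $\alpha_\theta$ with
signature and weakness $\theta$. If the algorithm makes more than $\ell/4$
inspections in expectation against the null type, we are done.

Otherwise cut the horizon into $\ell$ windows of length $\ell$. Place
$\alpha_\theta$, for a uniform $\theta$, in a uniform window, and the null
type elsewhere. With probability at least $1-1/4-1/8\ge1/2$, the play against
the null type alone contains neither an inspection nor the guess $\theta$ in
that window. The real play is then the same, and it earns at most $0$. The
guess $\theta$ earns $\ell$, and no play earns more. The regret is at least
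$\ell/2$.
\end{proof}

Let $\cR(k,q,r,T)$ be the minimax regret of Problem~\ref{prob} with $I=0$,
maximized over all games with identification cost $q$. For an integer function
$r(k)\ge2$, call $\tau$ \emph{attainable} if there is a constant $c$ such that
$\cR(k,q,r(k),T)\le(kq)^cT^\tau$ for all $k,q\ge2$ and $T\ge r(k)$.

\begin{theorem}[trichotomy]\label{thm:main}
The infimum of the attainable exponents is
\[
\begin{cases}
1&\text{if } r(k)=o(\log k),\\
2/3&\text{if } r(k)=\Omega(\log k)\text{ and } r(k)=k^{o(1)},\\
1/2&\text{if } r(k)=k^{\Omega(1)}.
\end{cases}
\]
The lower bounds hold for normal-form games with $O(q)$ actions per player.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} The exponent $1$ is trivial. If $r=\Omega(\log k)$, apply
Theorem~\ref{thm:rel} with
$d=\min\{\lfloor r/2\rfloor,\lceil\log_2(2k)\rceil\}$. If $r\ge k^c$ for large
$k$, apply Theorem~\ref{thm:long} with run length $\lceil k^c\rceil$.
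Theorem~\ref{thm:two} covers the finitely many small values of $k$.

\emph{Lower bounds.} If $r=o(\log k)$, Theorem~\ref{thm:code} gives regret
$T/2$ with $q\le k$ and $T=k^{\omega(1)}$. This excludes every $\tau<1$. If
$r=k^{o(1)}$, Theorem~\ref{thm:twothirds} allows $s\to\infty$. It gives regret
$T^{2/3}/(256k^2)$ with $q\le k^2+2$ and $T=k^{\omega(1)}$, which excludes
every $\tau<2/3$. Proposition~\ref{prop:sqrt} excludes every $\tau<1/2$.
\end{proof}

Combining the upper bounds with Proposition~\ref{prop:ssg} gives the following
guarantees without reports.

\begin{corollary}[security games]
In the SSGs of Proposition~\ref{prop:ssg} with $L$-bit attacker payoffs,
Problem~\ref{prob} admits regret $\poly(n,k,L)(T^{2/3}\log T+I)$ if
$r=\Omega(\log k)$. It admits regret $\poly(n,k,L)(\sqrt T\log T+I)$ if
$r=k^{\Omega(1)}$, or if $k$ is fixed and $r=2$.
\end{corollary}

\section{Conclusions and Future Work}

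A defender that can identify one attacker can compete against $k$ unknown
attackers without being told who they are, provided they act in runs. For
fixed $k$, runs of length two give the optimal exponent. For bounds polynomial
in $k$ that hold in all games, the exponent drops from $1$ to $2/3$ at
logarithmic run lengths, and to $1/2$ at polynomial ones.

Our lower bounds on these thresholds use special universes. We do not claim
them for every class of games, and Theorem~\ref{thm:normal} shows that
geometry can lower the thresholds. The algorithms enumerate all candidate
sets, and efficient versions remain to be found. The proofs also use an
oblivious adversary and deterministic responses. For noisy responses the
integrality behind Lemma~\ref{lem:catalog} is lost, and we do not know the
thresholds.

\appendix
\section{Proofs for Section~\ref{sec:prelim}}

\subsection{Proof of Lemma~\ref{lem:inner}}\label{app:inner}

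We use minimax duality and an information argument \cite{bubeck,russo}, with
gap-weighted spanners as in \cite{zhu}. A finite set of vectors of rank at
most $D$ contains a \emph{spanner}: at most $D$ members of which every member
is a combination with coefficients in $[-1,1]$ \cite{awerbuch}.

\emph{A finite game.} Let $v(\pvec)\in[-1,1]^D$ list the values at $\pvec$ of
a spanner of $\{u_\alpha:\alpha\in C\}$, padded with zeros. Divide $[-1,1]^D$
into cubes of side $1/(DT)$, and keep one action for each cube that $v$ meets.
The resulting set $X$ has at most $(2DT)^D$ actions. Restricting the benchmark
to $X$ loses at most $1+2S$.

Pad the sequence of payoff functions to length $T$ with zero functions, which
do not count as stray. Call the result $f_1,\dots,f_T$, and let $x^*$ be its
best action in $X$. The learner plays in $X$ and uses only its own payoffs.
There are finitely many sequences and deterministic learners. By the minimax
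theorem it suffices to find, for each distribution over sequences, a learner
whose expected regret against $x^*$ is at most
$O(D^{3/2}\sqrt T\ln(2DT))+8D\,\EE S$.

\emph{The learner.} Put $\kappa_0=D^{3/2}\ln(2DT)/\sqrt T$. Let $\kappa$ range
over $\kappa_0,2\kappa_0,4\kappa_0,\dots$, up to the first value that is at
least $2D$. There are $J=O(\log(2T))$ such values. In round $t$, condition on
the history and define $\bar f=\EE f_t$ and $\gap(x)=\max_X\bar f-\bar f(x)$.
For each $\kappa$, let $X_\kappa\subseteq X$ index a spanner of the vectors
$v(x)/\sqrt{\kappa+\gap(x)}$. For each $\kappa$ and $y\in X_\kappa$, play $y$
with probability
\[
\omega_{\kappa,y}=\frac{\kappa_0}{JD\,(\kappa+\gap(y))}.
\]
These probabilities sum to at most $1$. Put the remaining probability on a
maximizer of $\bar f$. The expected gap of the action played is at most
$\kappa_0$.

\emph{One round.} Let $g=\EE[f_t\mid x^*]-\bar f$ and
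$\varepsilon=\Pr[t\text{ stray}\mid x^*]+\Pr[t\text{ stray}]$. Then $g$
differs pointwise by at most $\varepsilon$ from a linear function of $v$. For
every $\kappa$, the spanner property gives
\begin{align*}
g(x^*)&\le\varepsilon+\sqrt{\kappa+\gap(x^*)}\sum_{y\in X_\kappa}\frac{|g(y)|+\varepsilon}{\sqrt{\kappa+\gap(y)}}\\
&\le\varepsilon+\kappa+\gap(x^*)+\frac{D^2\varepsilon^2}{2\kappa}+\frac D2\sum_{y\in X_\kappa}\frac{g(y)^2}{\kappa+\gap(y)}.
\end{align*}
The second line uses $ab\le a^2+b^2/4$ and the Cauchy--Schwarz inequality.
Take the smallest $\kappa$ on the grid with $\kappa\ge D\varepsilon$. Then
$\kappa\le\kappa_0+2D\varepsilon$, and so
\[
g(x^*)-\gap(x^*)\le\kappa_0+4D\varepsilon+\frac{JD^2}{\kappa_0}\cdot\frac12\sum_{\kappa,y}\omega_{\kappa,y}\,g(y)^2 .
\]
Let $\iota_t$ be the mutual information between $x^*$ and this round's action
and payoff. Pinsker's inequality gives
$\frac12\sum\omega_{\kappa,y}\EE g(y)^2\le\iota_t$. The expected regret of the
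round is $\EE[g(x^*)-\gap(x^*)]$ plus the expected gap played. It is therefore
at most
\[
2\kappa_0+8D\Pr[t\text{ stray}]+JD^2\iota_t/\kappa_0.
\]

\emph{Adding up.} By the chain rule, $\EE\sum_t\iota_t\le\ln|X|\le D\ln(2DT)$.
The total is at most $2\kappa_0T+JD^3\ln(2DT)/\kappa_0+8D\,\EE S$, as
required.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:ssg}}\label{app:ssg}

We follow the halving argument of Heged\H{u}s \cite{hegedus}. Let $s=cn^3$ for
a large constant $c$. We claim that for every $V\subseteq\Univ$ with
$|V|\ge2$, there is a $\pvec$ at which the most common response has share at
most $1-1/s$ of $V$. That share is also at least $1/n\ge1/s$. The probe for
this response therefore removes at least a $1/s$ fraction of $V$, whatever its
answer. Repeating gives a tree of depth $O(s\log|\Univ|)$.

Suppose the claim fails, so that each $\pvec$ has a response $f(\pvec)$ with
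share above $1-1/s$.

\emph{The majority behaves like a type.} Encode a type as a vector in
$\mathbb R^{3n}$, consisting of its payoffs and tie-breaking priorities
$\eta_i$. It prefers $i$ to $j$ at $\pvec$ exactly when
$(U_\alpha(i,\pvec)-U_\alpha(j,\pvec),\ \eta_i-\eta_j)$ is lexicographically
positive. This condition is convex in the vector, and also convex in
$(p_i,p_j)$.

There are finitely many sets
$\mathrm{conv}\{\alpha\in V:b_\alpha(\pvec)=f(\pvec)\}$, and any $3n+1$ of
them intersect. By Helly's theorem some vector lies in all of them. At every
$\pvec$ it prefers $f(\pvec)$ to all other targets. Hence $\cP_i=f^{-1}(i)$ is
cut out of $\cP$ by $n-1$ strict or weak linear inequalities, one in the
variables $(p_i,p_l)$ for each $l\ne i$.

\emph{Projections are simple.} Suppose $\cP_i$ is nonempty, and let $Q_{ij}$
be its projection on $(p_i,p_j)$. The closure of $\cP_i$ is obtained by making
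all inequalities weak. Apart from the constraint on the sum, they restrict
$p_i=t$ to an interval and each other $p_l$ to a nonempty interval
$[\mathrm{lo}_l(t),\mathrm{hi}_l(t)]$. The endpoints are piecewise linear with
at most one breakpoint each. The closure of $Q_{ij}$ is then described by the
ranges of $t$ and $p_j$, together with
\[
t+p_j+\sum_{l\ne i,j}\mathrm{lo}_l(t)\le R,\qquad
t+p_j+\sum_{l\ne i,j}\mathrm{hi}_l(t)\ge R'.
\]
It is therefore a polygon with $O(n)$ vertices. By Fourier--Motzkin
elimination, $Q_{ij}$ is defined by finitely many strict or weak inequalities,
so it is a union of relatively open faces of this polygon. Shrinking each of
these faces slightly shows that any finite subset of $Q_{ij}$ lies in the
convex hull of $O(n)$ points of $Q_{ij}$.

\emph{Few actions expose all dissent.} For each $\alpha\in V$ that prefers $j$
to $i$ somewhere in $\cP_i$, project one such point to $Q_{ij}$. Enclose these
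projections in the hull of $O(n)$ points of $Q_{ij}$, and lift those points to
$\cP_i$. By convexity each such $\alpha$ prefers $j$ to $i$ at one of the
lifted points, and so disagrees with $f$ there.

Over all $i$ and $j$ we obtain $O(n^3)$ actions, and every $\alpha\in V$ with
$b_\alpha\ne f$ disagrees with $f$ at one of them. At most one type has
$b_\alpha=f$, so at least half of $V$ disagrees somewhere on this list. Each
action accounts for less than a $1/s$ fraction of $V$. This is a contradiction
when $c$ is large enough.\hfill$\square$

\end{document}
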